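# Dimension-Free Error Bounds for the Regularized SAA Method in Convex Constrained Minimax Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

This paper bounds the error of the sample average approximation (SAA) method for convex constrained minimax stochastic optimization problems with $M$ expected value functions and $N$ samples. The decision set is compact and convex, and the sample functions are convex (affine in equality constraints), with square integrable noise and Lipschitz constants. A strongly convex term in the decision variable is added, while the maximum and the constraints are left unchanged. The error is shown to be $O(\sqrt{\ln(eM)\ln(eN)/N})$, in any norm and with no metric entropy term. This holds in expectation for the minimax problem. It holds at any fixed confidence level under inequality constraints whose Slater margin exceeds a multiple of this error. An SAA nonlinear Lagrange algorithm with an independent pilot sample reaches the same order, at fixed confidence, without a constraint qualification. Finally, no method can improve the order by more than a factor $\sqrt{\ln(eN)}$ in the worst case.

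## 1. Introduction

Many decisions under uncertainty are judged by the worst of several expected losses and must respect limits on other expected values. They lead to the problem

$$\begin{aligned}\min_{x\in X}\quad & T(x)=\max_{1\le i\le m}\mathbb E[f_i(x,\xi)]\\ \text{s.t.}\quad &\mathbb E[g_j(x,\xi)]\le 0,\quad j=1,\dots,p,\\ &\mathbb E[h_l(x,\xi)]=0,\quad l=1,\dots,q,\end{aligned}\tag{1}$$

where $X\subseteq\mathbb R^n$ and $\xi$ is a random vector with values in $\Xi$.

Wang, He, and Wu [1] replace the expectations by averages over $N$ samples and apply the nonlinear Lagrange method of [2]. Their analysis allows nonconvex data. It is local and asymptotic, and it assumes strict complementarity, linear independence, and a second-order condition. Their algorithm requires an unspecified large $N$, and they leave large scale problems for future work. This raises the question of how large $N$ must be when both $n$ and $M=m+p+2q$ are large. We answer it for convex problems, up to one logarithmic factor.

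On the one hand, the usual finite sample bounds for SAA [3–5] cover the decision set, or a part of it, by small balls. In the worst case they require a sample size of order at least $n/\varepsilon^2$ for accuracy $\varepsilon$. Stochastic approximation methods [6, 7] avoid the factor $n$. Without regularization, SAA can really need a sample size that grows with $n$, even for one objective and no expectation constraints [8, 9]. In that special case, a small strongly convex term removes the dependence [8, 10, 11], because replacing one sample then changes the solution very little.

On the other hand, this stability argument deteriorates for (1), since one sample can change the Lagrange multipliers completely. With regularization weight $\lambda$, the solution can move by $(\lambda N)^{-1/2}$ instead of $(\lambda N)^{-1}$, and worst-case stability gives only the rate $N^{-1/3}$ (Example 14). Work on stochastic saddle point problems therefore assumes or adds strong concavity in the maximizing variable [12–14], or bounds a weak gap in which the maximum stands outside the expectation [12, 13]. If the multipliers are regularized too, the results of [15, 16] and a union bound give $N^{-1/2}$ up to logarithms for bounded data. However, that changes the maximum and softens the constraints.

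This paper shows that no regularization of the multipliers is needed. For example, let $p=q=0$, and let $\hat x$ minimize the largest sample average plus a suitable multiple of a strongly convex function. Under assumptions (a)–(d) below,

$$\mathbb E\,T(\hat x)-\min_XT\le 12\sigma\sqrt{\frac{1+\ln m}{N}}+60LR\sqrt{\frac{(1+\ln m)\log_2(4N)}{N}}.\tag{2}$$

Here $\sigma$ measures the noise, $L$ is a Lipschitz constant, and $R^2$ bounds the regularizer. To our knowledge, this is the first nearly optimal bound without metric entropy for SAA with an unsmoothed maximum of expectations. The same argument treats exactly imposed sample constraints.

The proof combines two estimates. The first says that mean-square stability controls the sampling errors of all $M$ functions at once. The second says that these sampling errors control mean-square stability. Together they form a quadratic inequality.

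Section 2 contains the assumptions and two standard lemmas. Section 3 proves the error bounds. Section 4 presents the algorithm and its convergence, Section 5 discusses sharpness, and Section 6 concludes.

## 2. Preliminaries

Collect the sample functions in the vector

$$c=(f_1,\dots,f_m,\ g_1,\dots,g_p,\ h_1,\dots,h_q,\ -h_1,\dots,-h_q)\in\mathbb R^M,$$

and put $C(x)=\mathbb E\,c(x,\xi)$ and $\delta(x,\xi)=c(x,\xi)-C(x)$. The constraint violation is

$$V(x)=\max\{0,C_{m+1}(x),\dots,C_M(x)\}.$$

Let $\|\cdot\|$ be any norm on $\mathbb R^n$. The following assumptions, with $L,R>0$, are in force throughout.

(a) $X$ is compact and convex, and (1) is feasible. The function $r:X\to[0,R^2]$ is continuous and 1-strongly convex with respect to $\|\cdot\|$.

(b) Each component of $c$ is convex in $x$ and measurable and integrable in $\xi$. In particular, each $h_l(\cdot,\xi)$ is affine.

(c) There is a function $b$ with $\mathbb E\,b(\xi)^2\le L^2$ such that, for all $x,x'\in X$,

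$$\|c(x,\xi)-c(x',\xi)\|_\infty\le b(\xi)\|x-x'\|,\qquad \mathbb E\|\delta(x,\xi)\|_\infty^2\le\sigma^2 .$$

(d) The samples $\xi_1,\dots,\xi_N$ are independent copies of $\xi$.

One may take $R^2=1/2$ for the Euclidean unit ball in any dimension, and $R^2=\ln n$ for the simplex with the $\ell_1$ norm. By (c), $C$ is $L$-Lipschitz, and $\delta(\cdot,\xi)$ has the Lipschitz constant $b(\xi)+L$, whose second moment is at most $4L^2$.

Let $x^*$ solve (1), and write $z^*=T(x^*)$. Define

$$\hat C_N(x)=\frac1N\sum_{j=1}^Nc(x,\xi_j),\qquad \Delta_N(x)=\|\hat C_N(x)-C(x)\|_\infty .$$

The functions $\hat T_N$ and $\hat V_N$ are obtained from $T$ and $V$ by replacing $C$ with $\hat C_N$. Finally, set $\ell=1+\ln M$, $J=\log_2(4N)$, and

$$\lambda_N=\frac{20L}{R}\sqrt{\frac{\ell J}{N}},\qquad \varepsilon_N=4\sigma\sqrt{\frac{\ell}{N}}+20LR\sqrt{\frac{\ell J}{N}}.\tag{3}$$

Note that $\lambda_NR^2\le\varepsilon_N$.

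Maxima, exact penalties, and exponential nonlinear Lagrange functions can be treated together.

**Definition 1.** An *outer function with constant $K$* is a convex function $\varphi:\mathbb R^M\to\mathbb R$ that is nondecreasing in each coordinate and $K$-Lipschitz for $\|\cdot\|_\infty$. Its SAA problem with weight $\lambda\ge0$ is

$$\min_{x\in X}\ \varphi(\hat C_N(x))+\lambda r(x).\tag{4}$$

A number $\mu>0$ is a *modulus* of (4) if $\langle w,\hat C_N(\cdot)\rangle+\lambda r$ is $\mu$-strongly convex for every sample and every $w$ in the domain of the conjugate $\varphi^*$.

That domain lies in $\{w\ge0:\|w\|_1\le K\}$. Hence $\mu=\lambda$ is a modulus whenever $\lambda>0$.

**Lemma 2.** *If (4) has a modulus $\mu$, it has a unique solution $\hat x$. There is a multiplier $\hat w\in\partial\varphi(\hat C_N(\hat x))$, with $\|\hat w\|_1\le K$, such that*

$$\langle\hat w,\hat C_N(x)-\hat C_N(\hat x)\rangle+\lambda\,(r(x)-r(\hat x))\ge\frac\mu2\|x-\hat x\|^2,\qquad x\in X.\tag{5}$$

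*The pair $(\hat x,\hat w)$ can be chosen as a measurable symmetric function of the sample.*

*Proof.* The objective of (4) is the supremum over $w$ of

$$\langle w,\hat C_N(x)\rangle-\varphi^*(w)+\lambda r(x).$$

It is continuous and strongly convex, so $\hat x$ exists and is unique. By the minimax theorem there is no duality gap. The dual function is concave and upper semicontinuous with bounded domain, so its maximizers form a nonempty compact convex set.

Let $\hat w$ be the maximizer of least Euclidean norm. Then $(\hat x,\hat w)$ is a saddle point. Optimality in $w$ gives the subgradient inclusion, and optimality in $x$ with strong convexity gives (5). The pair depends only on $\hat C_N$, so it is symmetric. It is measurable by the measurability of solution maps and projections [17, Chapter 14]. □

The next lemma is the martingale form of Nemirovski's inequality.

**Lemma 3.** *If $Y_1,\dots,Y_s$ are square integrable martingale differences in $\mathbb R^M$, then*

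$$\mathbb E\Big\|\sum_jY_j\Big\|_\infty^2\le6\ell\sum_j\mathbb E\|Y_j\|_\infty^2 .$$

*Proof.* For $\nu\ge2$, the function $Q(a)=\|a\|_\nu^2$ satisfies (see [18])

$$Q(a+y)\le Q(a)+\langle\nabla Q(a),y\rangle+(\nu-1)Q(y).$$

Apply this to successive partial sums. The linear terms have mean zero. Now take $\nu=2\ell$ and use $\|y\|_\infty^2\le Q(y)\le e\|y\|_\infty^2$. □

In particular, for a point $x$ that is independent of the sample,

$$\mathbb E\,\Delta_N(x)\le\sigma\sqrt{6\ell/N}\le\varepsilon_N.\tag{6}$$

## 3. The SAA Solution and Its Error

This section proves an analogue of (6) at the point $\hat x$, which depends on the sample.

Let $\xi_1',\dots,\xi_N'$ be a second independent sample. For a measurable symmetric map $A:\Xi^N\to X$, put

$$x^{[s]}=A(\xi_1',\dots,\xi_s',\xi_{s+1},\dots,\xi_N),\qquad 0\le s\le N,$$

and measure its stability by

$$\gamma^2=\max_{1\le s\le N}\frac1s\,\mathbb E\|x^{[0]}-x^{[s]}\|^2 .\tag{7}$$

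This number is finite because $X$ is compact. For $1\le s\le N$, define

$$D_s(x)=\frac1s\sum_{j=1}^s\delta(x,\xi_j),\qquad D_s'(x)=\frac1s\sum_{j=1}^s\delta(x,\xi_j').$$

The first lemma uses a dyadic decomposition of the sample, as do Feldman and Vondrák [15] and Bousquet, Klochkov, and Zhivotovskiy [16]. Their results assume worst-case stability. Here only the second moments in (7) are used.

**Lemma 4.** *Let $B=8L\sqrt{\ell J}$. For every measurable symmetric $A$ and every $1\le s\le N$,*

$$\mathbb E\big\|D_s(x^{[0]})-D_s(x^{[s]})\big\|_\infty\le B\gamma .\tag{8}$$

*Proof.* For a function $Y$ of the two samples, let $\mathcal SY$ be its average over all permutations of the pairs $(\xi_1,\xi_1'),\dots,(\xi_s,\xi_s')$. These permutations preserve the distribution, so

$$\mathbb E\|\mathcal SY\|_\infty\le\mathbb E\|Y\|_\infty.$$

They also leave $x^{[0]}$ and $x^{[s]}$ unchanged. Therefore

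$$D_s(x^{[0]})-D_s(x^{[s]})=\mathcal S\big[\delta(x^{[0]},\xi_1)-\delta(x^{[s]},\xi_1)\big].\tag{9}$$

Let $d=\lceil\log_2s\rceil$ and $s_a=\min\{2^a,s\}$ for $0\le a\le d$. The bracket in (9) equals

$$U+\sum_{a=0}^{d-1}\big[\delta(x^{[s_a]},\xi_1)-\delta(x^{[s_{a+1}]},\xi_1)\big],$$

where $U=\delta(x^{[0]},\xi_1)-\delta(x^{[1]},\xi_1)$.

If $j\le s_a$, exchanging the pairs with indices $1$ and $j$ changes neither $x^{[s_a]}$ nor $x^{[s_{a+1}]}$. Under $\mathcal S$, we may thus replace $\xi_1$ by $\xi_j$ in the $a$th term. We average this replacement over the integers in

$$I_a=\{j:2^{a-1}<j\le2^a\}.$$

For $a<d$ these blocks are disjoint, $I_a\subseteq\{1,\dots,s_a\}$, and $|I_a|\ge s_a/2$. We obtain

$$D_s(x^{[0]})-D_s(x^{[s]})=\mathcal S\Big[U+\sum_{a<d}\sum_{j\in I_a}Y_j\Big],\tag{10}$$

where

$$Y_j=\frac{\delta(x^{[s_a]},\xi_j)-\delta(x^{[s_{a+1}]},\xi_j)}{|I_a|},\qquad j\in I_a .$$

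Reveal the second sample first, and then reveal $\xi_N,\xi_{N-1},\dots,\xi_1$ in this order. For $j\in I_a$, both points in $Y_j$ are known before $\xi_j$ is revealed. Hence the $Y_j$ are martingale differences in decreasing order of $j$.

By symmetry, $(x^{[s_a]},x^{[s_{a+1}]})$ has the same distribution as $(x^{[0]},x^{[s_{a+1}-s_a]})$. It is independent of $\xi_j$, and $s_{a+1}-s_a\le s_a$. Thus

$$\sum_{j\in I_a}\mathbb E\|Y_j\|_\infty^2\le\frac{4L^2\gamma^2s_a}{|I_a|}\le8L^2\gamma^2 .$$

Lemma 3 gives $\mathbb E\|\sum_jY_j\|_\infty\le L\gamma\sqrt{48\ell d}$. The Cauchy–Schwarz inequality gives $\mathbb E\|U\|_\infty\le2L\gamma$. Since $d+1\le J$ and $\ell\ge1$,

$$2+\sqrt{48\ell d}\le\sqrt{52(1+\ell d)}\le8\sqrt{\ell J}.$$

Together with (10), this proves (8). □

The following theorem is the main result.

**Theorem 5.** *Suppose that (a)–(d) hold, that $\varphi$ is an outer function with constant $K$, and that (4) has a modulus $\mu$. Then its solution satisfies*

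$$\mathbb E\,\Delta_N(\hat x)\le4\sigma\sqrt{\frac\ell N}+\frac{384\,KL^2\ell J}{\mu N}.\tag{11}$$

*Proof.* Let $A$ be the solution map of (4), and put $E=\mathbb E\,\Delta_N(\hat x)$ and $E_0=\sigma\sqrt{6\ell/N}$. The proof has three parts.

(A) *Stability bounds the sampling error.* We have $\Delta_N(x)=\|D_N(x)\|_\infty$ and $\hat x=x^{[0]}$. The point $x^{[N]}$ is independent of the first sample. Hence (6) and Lemma 4 give

$$E\le B\gamma+E_0.\tag{12}$$

(B) *The sampling error bounds stability.* Fix $s$. Write $(x,w)$ for the pair of Lemma 2 for the first sample. Write $(x',w')$ and $\hat C_N'$ for the pair and the sample average after the first $s$ observations are replaced. Thus $x=x^{[0]}$ and $x'=x^{[s]}$.

As in the usual stability argument [10, 12], add (5) for the two problems:

$$\mu\|x-x'\|^2\le\langle w,\hat C_N(x')-\hat C_N(x)\rangle+\langle w',\hat C_N'(x)-\hat C_N'(x')\rangle .$$

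Monotonicity of $\partial\varphi$ gives

$$0\le\langle w-w',\hat C_N(x)-\hat C_N'(x')\rangle .$$

Add these two inequalities and use $\hat C_N-\hat C_N'=(s/N)(D_s-D_s')$. The result is

$$\mu\|x-x'\|^2\le\frac sN\Big[\langle w,D_s(x')-D_s'(x')\rangle+\langle w',D_s'(x)-D_s(x)\rangle\Big].$$

Exchanging $\xi_j$ with $\xi_j'$ for all $j\le s$ preserves the distribution and exchanges the two inner products. Consequently,

$$\mu\,\mathbb E\|x-x'\|^2\le\frac{2s}N\,\mathbb E\langle w,D_s(x')-D_s'(x')\rangle .\tag{13}$$

Split the vector on the right into four terms:

$$D_s(x')-D_s'(x')=D_s(x)-D_s'(x)+[D_s(x')-D_s(x)]+[D_s'(x)-D_s'(x')].$$

For the first term, $(x,w)$ is symmetric in all $N$ observations. Hence $\mathbb E\langle w,\delta(x,\xi_j)\rangle$ does not depend on $j$, and

$$\mathbb E\langle w,D_s(x)\rangle=\mathbb E\langle w,D_N(x)\rangle\le KE.\tag{14}$$

For the second term, $(x,w)$ is independent of the second sample, so $\mathbb E\langle w,D_s'(x)\rangle=0$.

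The third and fourth terms have the same distribution, by the exchange used above. By Lemma 4 and $\|w\|_1\le K$, each contributes at most $KB\gamma$.

Divide (13) by $\mu s$ and maximize over $s$. This gives

$$\gamma^2\le\frac{2K}{\mu N}(E+2B\gamma).\tag{15}$$

(C) *The two estimates close.* Put $y=B\gamma$ and $a=2KB^2/(\mu N)$. By (12) and (15),

$$y^2\le a(3y+E_0).$$

If $y>3a+E_0/3$, then $y^2>3ay+yE_0/3\ge3ay+aE_0$, a contradiction. Hence $y\le3a+E_0/3$, and (12) gives $E\le3a+4E_0/3$. Since $B^2=64L^2\ell J$ and $4\sqrt6/3<4$, this is (11). □

**Remark 6.** The proof never estimates $w-w'$. Identity (14) takes its place: although $D_s$ averages only $s$ observations, its correlation with the multiplier equals that of the full average. In this sense the sampling noise supplies the missing dual regularization. The principle that noise stabilizes a maximizer on average is familiar from perturbed leader methods [19, 20], where noise of a known distribution is added on purpose.

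We now pass from sampling errors to optimality.

**Theorem 7.** *Suppose that (a)–(d) hold.*

(i) *Let $\varphi$ be an outer function with constant $K$, and take $\lambda=K\lambda_N$. Put $\Phi=\varphi\circ C$ and $\Phi^*=\min_X\Phi$, and let $\hat v$ be the optimal value of (4). Then*

$$\mathbb E\,\Delta_N(\hat x)\le\varepsilon_N,\qquad \mathbb E\,\Phi(\hat x)-\Phi^*\le3K\varepsilon_N,\qquad \mathbb E|\hat v-\Phi^*|\le3K\varepsilon_N .$$

*In particular, (2) holds when $p=q=0$ and $\varphi(a)=\max_ia_i$.*

(ii) *If $p=q=0$ and every $f_i(\cdot,\xi)$ is $\mu$-strongly convex, then the unregularized minimizer $\hat x$ of $\hat T_N$ on $X$ satisfies*

$$\mathbb E\,T(\hat x)-z^*\le7\sigma\sqrt{\frac\ell N}+\frac{384L^2\ell J}{\mu N}.$$

*Proof.* Let $x^\circ$ minimize $\Phi$. Since $0\le r\le R^2$ and $\varphi$ is $K$-Lipschitz,

$$\Phi^*\le\Phi(\hat x)\le\hat v+K\Delta_N(\hat x),\qquad \hat v\le\Phi^*+K\Delta_N(x^\circ)+\lambda R^2.\tag{16}$$

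(i) Theorem 5 with $\mu=K\lambda_N$ gives the first bound, because $384/20<20$. The other two follow from (16), (6), and $\lambda R^2\le K\varepsilon_N$.

(ii) For $\varphi(a)=\max_i a_i$ we have $K=1$, and the domain of $\varphi^*$ is the unit simplex. Thus $\mu$ is a modulus with $\lambda=0$. Combine (16), (11), and (6). □

Next, the sample constraints are imposed exactly:

$$\min\{\hat T_N(x)+\lambda r(x):\ x\in X,\ \hat V_N(x)=0\}.\tag{17}$$

**Theorem 8.** *Suppose that (a)–(d) hold with $q=0$. Let $\bar x\in X$, $\beta>0$, and $\kappa\ge0$ satisfy*

$$C_i(\bar x)\le-\beta\quad(i>m),\qquad T(\bar x)\le z^*+\kappa\beta .$$

*Take $\lambda=4(1+\kappa)\lambda_N$ and $\alpha\in(0,1)$. If $\beta\ge9\varepsilon_N/\alpha$, then with probability at least $1-\alpha$ problem (17) is feasible and its unique solution satisfies*

$$T(\hat x)-z^*\le\frac{16(1+\kappa)\varepsilon_N}{\alpha},\qquad V(\hat x)\le\frac{3\varepsilon_N}{\alpha}.\tag{18}$$

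*Proof.* For any $x\in X$, the point $(\beta x+V(x)\bar x)/(\beta+V(x))$ is feasible for (1). Convexity of $T$ then gives

$$T(x)+\kappa V(x)\ge z^*.\tag{19}$$

Let $\Lambda=4\kappa+3$ and

$$\varphi(a)=\max_{i\le m}a_i+\Lambda\max\{0,a_{m+1},\dots,a_M\}.$$

This is an outer function with constant $K=4(1+\kappa)$. By (19), $x^*$ minimizes $\Phi=T+\Lambda V$, and $\Phi^*=z^*$.

Let $\hat x$ solve (4), and put $\eta=3\varepsilon_N/\alpha\le\beta/3$. By Theorem 7, (6), and Markov's inequality, the event

$$\Delta_N(\hat x)+\Delta_N(\bar x)+\Delta_N(x^*)\le\eta\tag{20}$$

has probability at least $1-\alpha$. We show that $v=\hat V_N(\hat x)$ vanishes on this event.

Suppose that $v>0$, and write $P=\hat T_N+\lambda r$. All sample constraints at $\bar x$ are at most $-\beta/2$. Therefore the point

$$\frac{(\beta/2)\hat x+v\bar x}{\beta/2+v}$$

is feasible for (17). Comparing it with $\hat x$ in (4), and using convexity of $P$, gives

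$$\Lambda(\beta/2+v)\le P(\bar x)-P(\hat x).$$

The hypothesis on $\bar x$ and (19) give

$$P(\bar x)\le z^*+\kappa\beta+\Delta_N(\bar x)+K\varepsilon_N,\qquad P(\hat x)\ge z^*-\kappa v-(1+\kappa)\Delta_N(\hat x).$$

Since $K\varepsilon_N\le\frac43(1+\kappa)\eta$, it follows that

$$\Lambda(\beta/2+v)\le\kappa\beta+\kappa v+\tfrac73(1+\kappa)\eta\le(2\kappa+1)\beta+\kappa v .$$

This contradicts $\Lambda=4\kappa+3$.

Thus $\hat x$ is feasible for (17), and hence is its unique solution. Now $V(\hat x)\le\Delta_N(\hat x)\le\eta$. Moreover, (16) and (20) give $T(\hat x)-z^*\le K(\eta+\varepsilon_N)$. These bounds imply (18). □

**Remark 9.** Equality constraints, and problems without a Slater point, can be treated by allowing a tolerance. Suppose that the constraints of (1) have a Lagrange multiplier of $\ell_1$ norm at most $\kappa$, so that (19) holds. Relax them to $C_i(x)\le\beta$ for $i>m$, where $\beta=9\varepsilon_N/\alpha$. The relaxed optimal value is at least $z^*-\kappa\beta$, so Theorem 8 applies to the relaxed problem with $\bar x=x^*$. With probability at least $1-\alpha$, its SAA solution satisfies the objective bound in (18) and violates the original constraints by at most $12\varepsilon_N/\alpha$.

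## 4. The SAA Nonlinear Lagrange Algorithm and Its Convergence

This section removes the need for any multiplier of (1). As in [1, 2], the nonlinear Lagrange function contains an estimate $z$ of the optimal value. Here $z$ is computed once from a pilot sample, and all $M$ multipliers are normalized together.

For $z\in\mathbb R$, define the outer function

$$\varphi_z(a)=\max\{a_1-z,\dots,a_m-z,\ a_{m+1},\dots,a_M\},$$

whose constant is $K=1$.

**Algorithm 10.**

*Step 1.* Choose $t>0$ and $\eta>0$. Draw two independent samples of size $N$, with averages $\tilde C_N$ and $\hat C_N$. Let $\hat z$ be the least $z$ such that

$$\tilde\psi(z):=\min_{x\in X}\{\varphi_z(\tilde C_N(x))+\lambda_Nr(x)\}\le\eta,$$

or let $\hat z=0$ if there is none. Put $a_i(x)=\hat C_{N,i}(x)-\hat z$ for $i\le m$, and $a_i(x)=\hat C_{N,i}(x)$ for $i>m$. Set $w^{(0)}=(1/M,\dots,1/M)$ and $k=0$.

*Step 2.* Compute the solution $x^{(k)}$ of

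$$\min_{x\in X}\ t\ln\Big\{\sum_{i=1}^Mw_i^{(k)}e^{a_i(x)/t}\Big\}+\lambda_Nr(x).\tag{21}$$

*Step 3.* Update the multipliers by

$$w_i^{(k+1)}=\frac{w_i^{(k)}e^{a_i(x^{(k)})/t}}{\sum_{j=1}^Mw_j^{(k)}e^{a_j(x^{(k)})/t}},\qquad i=1,\dots,M.$$

*Step 4.* Increase $k$ by one and repeat from Step 2.

**Theorem 11.** *Suppose that (a)–(d) hold. For any $t,\eta>0$, with probability at least $1-6\varepsilon_N/\eta$, the following holds simultaneously for all $k\ge0$:*

$$\max\{T(x^{(k)})-z^*,\ V(x^{(k)})\}\le3\eta+L\sqrt{\frac{2t\ln M}{\lambda_N(k+1)}}.\tag{22}$$

*Proof.* (A) *The pilot estimate.* Put $\psi(z)=\min_X\varphi_z(C(x))$. Both $\psi$ and $\tilde\psi$ are continuous and nonincreasing, and both tend to $+\infty$ as $z\to-\infty$. Since $\psi(z^*)\le0$, there is a deterministic $z_-<z^*$ with $\psi(z_-)=2\eta$.

Apply (16), (6), and Theorem 7 to the pilot sample at these two levels. They give

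$$\mathbb E[\tilde\psi(z^*)]_+\le2\varepsilon_N,\qquad \mathbb E[\psi(z_-)-\tilde\psi(z_-)]_+\le\varepsilon_N .$$

By Markov's inequality, $\tilde\psi(z^*)\le\eta<\tilde\psi(z_-)$ outside an event of probability at most $3\varepsilon_N/\eta$. In that case $z_-<\hat z\le z^*$, and so $\psi(\hat z)\le2\eta$.

(B) *The SAA solution.* Let $(\hat x,\hat w)$ be the pair of Lemma 2 for $\varphi_{\hat z}$ and $\lambda_N$. Conditionally on the pilot sample, $\varphi_{\hat z}$ is fixed. Theorem 7 and Markov's inequality give

$$\varphi_{\hat z}(C(\hat x))\le\psi(\hat z)+\eta$$

outside an event of probability at most $3\varepsilon_N/\eta$. Together with (A), this yields

$$\max\{T(\hat x)-z^*,V(\hat x)\}\le3\eta\tag{23}$$

with the stated probability.

(C) *The iterations.* This part is the standard entropic proximal argument [21, 22]. On the unit simplex, define

$$\theta(w)=\min_{x\in X}\{\langle w,a(x)\rangle+\lambda_Nr(x)\}.$$

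The outer function in (21) is differentiable, and its gradient at $\hat C_N(x^{(k)})$ is $w^{(k+1)}$. By Lemma 2, $x^{(k)}$ attains the minimum in $\theta(w^{(k+1)})$. With $\mathrm{KL}(w,w')=\sum_iw_i\ln(w_i/w_i')$, the update gives, for every $w$ in the simplex,

$$\begin{aligned}\theta(w)-\theta(w^{(k+1)})&\le\langle w-w^{(k+1)},a(x^{(k)})\rangle\\&=t\big[\mathrm{KL}(w,w^{(k)})-\mathrm{KL}(w,w^{(k+1)})-\mathrm{KL}(w^{(k+1)},w^{(k)})\big].\end{aligned}$$

Taking $w=w^{(k)}$ shows that $\theta(w^{(k)})$ is nondecreasing. Taking $w=\hat w$ and summing then gives

$$\theta(\hat w)-\theta(w^{(k+1)})\le\frac{t\ln M}{k+1}.$$

Moreover, $\theta(\hat w)=\max_ia_i(\hat x)+\lambda_Nr(\hat x)$. By strong convexity,

$$\frac{\lambda_N}2\|\hat x-x^{(k)}\|^2\le\langle w^{(k+1)},a(\hat x)\rangle+\lambda_Nr(\hat x)-\theta(w^{(k+1)})\le\frac{t\ln M}{k+1}.$$

Since $T$ and $V$ are $L$-Lipschitz, this and (23) prove (22). □

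**Remark 12.** Theorem 11 is global and permits any fixed penalty parameter. It needs no constraint qualification, strict complementarity, or second-order condition. Its bound decreases with $k$, so no early stopping is required. At a fixed confidence level, accuracy $\varepsilon$ in both objective and constraints is reached after enough iterations with

$$N=O\Big(1+\frac{\ell}{\varepsilon^2}\Big[\sigma^2+L^2R^2\ln\Big(2+\frac{\ell LR}{\varepsilon}\Big)\Big]\Big).$$

## 5. Sharpness Results

A standard testing argument shows that the dependence on $M$ and $N$ is optimal up to the factor $\sqrt J$.

**Proposition 13.** *Let $n\ge16$, $m=2n$, and $p=q=0$, and let $X$ be the Euclidean unit ball. For every method that returns a point $\tilde x\in X$ from $N$ samples, there is a problem satisfying (a)–(d), with $L=R=1$ and $\sigma=2$, such that*

$$\mathbb P\Big\{T(\tilde x)-z^*\ge\frac12\min\Big(1,\sqrt{\frac{\ln n}{4N}}\Big)\Big\}\ge\frac12 .$$

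*Proof.* Let $a=\min\{1,\sqrt{\ln n/(4N)}\}$, and choose an index $\iota$ uniformly from $\{1,\dots,n\}$. Given $\iota$, let $\xi\in\{-1,1\}^n$ have independent coordinates and mean $ae_\iota$. Take as sample functions the $2n$ coordinates of $\pm(x-\xi)$, and let $r(x)=\|x\|_2^2/2$. Then $T(x)=\|x-ae_\iota\|_\infty$ and $z^*=0$. A point with $T(x)<a/2$ identifies $\iota$.

The relative entropy of one observation with respect to the uniform distribution on $\{-1,1\}^n$ is at most $a^2$. Hence the mutual information between $\iota$ and the sample is at most $Na^2\le(\ln n)/4$. By Fano's inequality, every estimate of $\iota$ is wrong with probability at least

$$1-\frac{Na^2+\ln2}{\ln n}\ge\frac12 .$$

Some fixed value of $\iota$ therefore has the stated property. □

The last example shows why the average in (7) is needed.

**Example 14.** Let $X=\Xi=[-1,1]$, $r(x)=x^2/2$, and $1/N\le\lambda\le1$. Define

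$$f_1(x,\xi)=0,\qquad f_2(x,\xi)=\xi-\sqrt{\lambda/N}\,x .$$

If all observations are zero, the minimizer of $\hat T_N+\lambda r$ is $0$. If one observation is changed to $1$, it becomes $(\lambda N)^{-1/2}$.

A bound that adds the bias $\lambda$ to the worst-case displacement is thus at least of order $N^{-1/3}$. In contrast, at $\lambda=N^{-1/2}$ the proof of Theorem 5 bounds the root mean square displacement by $O(\sqrt{J/N})$, for every distribution on $\Xi$.

## 6. Conclusions

For convex constrained minimax problems satisfying (a)–(d), regularizing the decision variable alone removes the metric entropy term from the SAA error bound. The resulting rate is optimal in the worst case up to a factor of order $\sqrt{\ln(eN)}$. It holds in expectation for a maximum of expectations, and at fixed confidence for exact sample constraints with a sufficient Slater margin. With a pilot sample, a nonlinear Lagrange algorithm reaches the same order at fixed confidence without a constraint qualification.

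The results do not cover the nonconvex problems allowed in [1], and they assume that the subproblems are solved exactly. Their dependence on the failure probability is polynomial. It remains open whether (17) satisfies a comparable bound with exponential tails for bounded data, and whether the remaining logarithmic factor can be removed.
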